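\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\def\R{\mathbb{R}}
\def\F{\mathbb{F}}
\def\E{\mathbb{E}}
\def\I{\mathbb{I}}
\def\cF{\mathcal{F}}
\def\cK{\mathcal{K}}
\def\cP{\mathcal{P}}
\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}

\title{On Convex Decomposition and the Sharp RIP Condition for
Structured Sparse Recovery with a Projection Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We extend the method of convex sparse decomposition from $k$-sparse signals
to signals whose support lies in an arbitrary family of sets, accessed
through a projection oracle. If the restricted isometry constant on unions of
two admissible supports is at most a fixed $\delta<3/5$, then one algorithm
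recovers every such signal in polynomial time, exactly without noise and
stably with noise. The constant is sharp for the class of all families: for
$\delta>3/5$, every algorithm needs superpolynomially many oracle calls on
some family. For unions of $t\ge2$ supports the threshold is
$\frac{1+\delta}{1-\delta}=\frac{t^t}{(t-1)^{t-1}}$. Approximate projections
are covered as well. In contrast, no positive constant works for all families
if one minimizes a convex regularizer chosen independently of the matrix.
\end{abstract}

\noindent{\bf Keywords:\/} Convex sparse decomposition, model-based
compressed sensing, restricted isometry property, oracle complexity.

\section{Introduction}

The {\sl Restricted Isometry Property (RIP)} was introduced by Cand\`es and
Tao \cite{CT} for sparse vectors and adapted to structured sparsity in
\cite{BCDH}. A {\it model} is a family $\cF$ of subsets of $\{1,\dots,N\}$
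that contains all singletons and is closed under taking subsets. A vector is
{\it $\cF$-sparse} if its support belongs to $\cF$. For a matrix $\Phi$ with
$N$ columns and an integer $t\ge2$, let $\delta_t(\cF)$ be the least $\delta$
such that
\[
(1-\delta)\|c\|_2^2\le\|\Phi c\|_2^2\le(1+\delta)\|c\|_2^2
\]
whenever $c$ is supported in a union of $t$ members of $\cF$.

Algorithms in this setting use the model through an oracle. For
$0<\rho\le1$, a {\it $\rho$-oracle} receives nonnegative rational weights
$\omega_1,\dots,\omega_N$ and returns $S\in\cF$ with
\[
\omega(S)\ge\rho\max_{S'\in\cF}\omega(S'),\qquad
\omega(S):=\sum_{i\in S}\omega_i .
\]
With $\omega_i=z_i^2$, a $1$-oracle gives a nearest $\cF$-sparse vector to
$z$. We therefore call it a {\it projection oracle}.

For ordinary $k$-sparsity, the RIP conditions for $\ell_1$ minimization are
known precisely. Cai and Zhang obtained $\delta_k+\theta_{k,k}<1$ \cite{CZ1}
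and $\delta_{tk}<\sqrt{(t-1)/t}$ for $t\ge4/3$ \cite{CZ2}. Both follow from
one geometric fact, found by Xu and Xu \cite{XX} and by Cai and Zhang
\cite{CZ2}: a vector with $\|v\|_1\le C$ and $\|v\|_\infty\le C/k$ is an
average of $k$-sparse vectors that have the same $\ell_1$ norm and obey the
same $\ell_\infty$ bound.

For general models we know of no sharp condition. Baraniuk, Cevher, Duarte and
Hegde \cite{BCDH} assumed $\delta_4(\cF)\le0.1$. Projected gradient descent
works under $\delta_2(\cF)<1/5$ by Blumensath \cite{Bl}, and under
$\delta_2(\cF)<1/3$ by Golbabaee and Davies \cite{GD}. Foucart's condition
$\delta_{3k}<1/\sqrt3$ \cite{Fo} was carried over to sparsity in levels in
\cite{ABK}. Hegde, Indyk and Schmidt \cite{HIS} treated approximate
projections, using an oracle of the above kind together with one that
approximately minimizes the discarded weight. For convex regularizers,
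Traonmilin and Gribonval \cite{TG} obtained constants that depend on the
model, and Traonmilin, Gribonval and Vaiter \cite{TGV} studied the choice of
the best regularizer. A conditional lower bound on the dependence of sparse
least squares on the restricted condition number appears in \cite{LMW}.

In this paper we determine the best condition that serves all models. Put
\[
\kappa_t:=\frac{t^t}{(t-1)^{t-1}} .
\]
Fix $t,\rho,\delta$ with
\begin{equation}\label{eq:cond}
\frac{1+\delta}{1-\delta}<\rho\,\kappa_t .
\end{equation}
We show that, given a $\rho$-oracle, $\delta_t(\cF)\le\delta$ is sufficient
for exact and stable recovery in polynomial time (Theorem \ref{thm:main}).
For a projection oracle the first two thresholds are
\[
\delta_2(\cF)<\frac35\qquad\mbox{and}\qquad\delta_3(\cF)<\frac{23}{31}.
\]
If the inequality (\ref{eq:cond}) is strictly reversed and
$\rho\in\{2/t,3/t,\dots,1\}$, then every algorithm needs $N^{c\log N}$ oracle
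calls on some model, even without noise (Theorem \ref{thm:lower}). No
complexity hypothesis is involved. Sharpness refers to the class of all
models; a particular model, such as ordinary sparsity, may allow a larger
constant.

Our starting point is to read the theorem of \cite{XX} as a statement about
supports: a fractional support is an average of admissible supports. In this
form it makes sense for every model. It can no longer be paired with a fixed
regularizer, as Proposition \ref{prop:convex} shows. We instead decompose a
{\sl guess} of the support, and obtain from the RIP a hyperplane that
separates any inaccurate guess from the truth. The resulting algorithm uses
the ellipsoid method, and we make no claim about its practical speed.

Section 2 contains the decomposition and the random vectors built from it.
Section 3 derives the recovery condition. Section 4 proves that the condition
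is sharp and discusses convex regularizers.

\section{Convex $\cF$-Sparse Decomposition}

Products, quotients, powers and inequalities of vectors are taken
componentwise, and a scalar may stand for a constant vector. We write $\I_S$
for the indicator vector of $S$, and
\[
\cP:={\rm conv}\{\I_S:S\in\cF\}.
\]
When $\cF$ consists of all sets of size at most $k$, the decomposition of
\cite{XX,CZ2} gives $\cP=\{p\in[0,1]^N:\|p\|_1\le k\}$. For a general model,
a decomposition can be computed from the oracle by the method of Carr and
Vempala \cite{CV}. We recall the argument. An oracle call counts as one step.

\begin{lemma}\label{lem:dec}
Given a rational $p\in[0,1]^N$ and a $\rho$-oracle with $\rho$ rational, one
can find in polynomial time either a vector $\omega\ge0$ with
$\langle\omega,p\rangle>\max_{S\in\cF}\omega(S)$, or an explicit distribution
on polynomially many sets $S\in\cF$ with $\E\I_S=\rho p$.
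\end{lemma}
\begin{proof}
Apply the ellipsoid method \cite[Chapter 6]{GLS} to the following system in
$(\omega,\theta)$:
\[
\omega\ge0,\qquad \rho\langle\omega,p\rangle\ge\theta+1,\qquad
\omega(S)\le\theta\quad(S\in\cF).
\]
Test the last group of constraints only on the set returned by the oracle. If
a point passes all tests, then
$\rho\max_S\omega(S)\le\theta<\rho\langle\omega,p\rangle$, and we stop.
Otherwise the system is already infeasible for the polynomially many sets
that were returned. By linear programming duality, a convex combination of
their indicators dominates $\rho p$, and it can be computed. For each $i$ in
turn, delete $i$ from some of the sets until equality holds in coordinate
$i$. This requires splitting the weight of at most one set for each $i$.
\end{proof}

Let $x$ be supported on $T\in\cF$, and let $z$ be a guess of $x$. The RIP does
not apply to $x-z$, which may have full support. The next theorem supplies a
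small random correction that cancels $z$ outside a union of $t$ members of
$\cF$.

\begin{theorem}\label{thm:dec}
Let $t\ge2$, $r=t-1$, $0<\rho\le1$, $p\in(0,1)^N$ and $o=p/(1-p)$. Let
$S_1,\dots,S_r$ be independent copies of a random set $S\in\cF$ with
$\E\I_S=\rho p$. There are explicit random vectors $U,V$, depending only on
$p,\rho,S_1,\dots,S_r$, with the following properties, where
$Z:=\E U^2+o\,\E V^2$.
\begin{enumerate}
\item $\E V=0$ and $\E V^2=(1-\rho p)^{-r}-1$.
\item $U+oV=Z$ outside $S_1\cup\dots\cup S_r$.
\item $Z\ge(\rho\kappa_t-1)\,o$.
\item If $\delta_t(\cF)\le\delta$, then for every fixed $a\in\R^N$,
\[
\E\|\Phi(aU)\|_2^2\le(1+\delta)\E\|aU\|_2^2,\qquad
\E\|\Phi(aV)\|_2^2\le(1+\delta)\E\|aV\|_2^2 .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Set
\[
\pi=\rho p,\qquad e=\frac{\pi}{1-\pi},\qquad u=re,\qquad d=(1+e)^r,\qquad
\xi_j=\frac{\pi-\I_{S_j}}{1-\pi}.
\]
Then $\E\xi_j=0$, $\E\xi_j^2=e$, and $\xi_j=e$ outside $S_j$. With
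$Y=\sum_j\xi_j$ and $D=\prod_j(1+\xi_j)$, define
\[
U:=\frac{2(u+Y)}{1+u}+(D-1-Y),\qquad V:=D-1 .
\]
For $J\subset\{1,\dots,r\}$ let $\xi_J=\prod_{j\in J}\xi_j$. Thus $V$ is the
sum of the $\xi_J$ with $|J|\ge1$, and $D-1-Y$ is the sum of those with
$|J|\ge2$. By independence,
\begin{equation}\label{eq:orth}
\E\,\xi_J(i)\,\xi_{J'}(i')=0\qquad\mbox{for all $i,i'$ and all $J\ne J'$.}
\end{equation}
It follows that $\E V=0$ and
\[
\E V^2=d-1,\qquad
\E U^2=\frac{4u}{1+u}+d-1-u=d-\frac{(1-u)^2}{1+u}.
\]
Outside $S_1\cup\dots\cup S_r$ we have $Y=u$ and $D=d$, so there $U=\E U^2$
and $V=\E V^2$. This proves 1 and 2.

For 3, consider the polynomial $G(s)=(1+s/r)^t-\kappa_ts/r$. It satisfies
$G(1)=G'(1)=0$, whence
\[
G(s)=(1-s)^2\int_0^1(1-\lambda)\,G''(1-\lambda+\lambda s)\,d\lambda .
\]
The integral is nondecreasing in $s\ge0$, and it equals $G(0)=1$ at $s=0$. So
$G(s)\ge(1-s)^2$, that is, $(1+e)^t-(1-u)^2\ge\kappa_te$. Since
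$1-p\le1-\pi$ and $d=(1-\pi)(1+e)^t$, we obtain
\begin{align*}
\frac Zo+1&=\frac1p\Big(d-(1-p)\frac{(1-u)^2}{1+u}\Big)\\
&\ge\frac{1-\pi}{p}\big((1+e)^t-(1-u)^2\big)\ge\frac{\pi}{p}\,\kappa_t
=\rho\kappa_t .
\end{align*}

By (\ref{eq:orth}), it is enough to prove the inequality in 4 for vectors of
the form $a\xi_J$ with $J\neq\emptyset$, and for those of the form $a(u+Y)$.
In the first case pick $j\in J$, and let $\xi_j'$ be defined by a further
independent copy $S_j'$ of $S$. The vector
\[
a\,\xi_{J\setminus\{j\}}\,(\xi_j-\xi_j')/\sqrt2
\]
has the same second moment matrix as $a\xi_J$, and it is supported in
$S_j\cup S_j'$. In the second case, $a(u-Y)$ has the same second moment
matrix as $a(u+Y)$, and it is supported in $S_1\cup\dots\cup S_r$. In both
cases the upper RIP bound gives the claim.
\end{proof}

\section{RIP Conditions for Structured Sparse Recovery}

We now prove that (\ref{eq:cond}) is sufficient. Running times refer to the
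bit length of the input.

\begin{theorem}\label{thm:main}
Fix an integer $t\ge2$ and rationals $\rho\in(0,1]$, $\delta\in(0,1)$ with
\[
\frac{1+\delta}{1-\delta}<\rho\,\frac{t^t}{(t-1)^{t-1}} .
\]
There are a constant $C=C(t,\rho,\delta)$ and a deterministic polynomial-time
algorithm with the following property. Given rational $\Phi$, $y$ and
$\varepsilon\in(0,1)$, and a $\rho$-oracle for a model $\cF$ with
$\delta_t(\cF)\le\delta$, it returns $\hat x\in\R^N$ such that
\begin{equation}\label{eq:stable}
\|\hat x-x\|_2\le C\|y-\Phi x\|_2+\varepsilon
\qquad\mbox{for every $\cF$-sparse $x$.}
\end{equation}
If $y=\Phi x$ with $x$ $\cF$-sparse, then $x$ can be computed exactly in
polynomial time.
\end{theorem}
\begin{proof}
Write $\alpha=1-\delta$ and $K=\rho\kappa_t>1$. Fix a rational $\eta>0$ such
that $\beta:=(1+\eta)(1+\delta)<K\alpha$, and put
\[
\mu=\frac{\beta-\alpha}{K-1},\qquad \gamma=\alpha-\mu,\qquad
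C_0=1+\frac1\eta,\qquad H=(1+\eta)\Phi^{\top}\Phi-\alpha I .
\]
Both $\mu$ and $\gamma$ are positive. Take a positive integer
$R\ge2\|y\|_2/\sqrt\alpha$ of polynomial bit length. The guesses will be
compared with the convex body
\[
\cK:=\Big\{(z,v,p)\in\R^{3N}:\ p\in\cP,\ \ v\ge0,\ \ \sum_iv_i\le R^2,\ \
z^2\le vp\Big\}.
\]
The last constraint is the perspective relaxation of mixed-integer
programming \cite{FG}. If $x$ is supported on $T\in\cF$ and $\|x\|_2\le R$,
then
\[
w^*:=(x,x^2,\I_T)\in\cK .
\]
Since $\cF$ contains the singletons, $\cK$ also contains the ball of radius
$1/(8N)$ about $(0,\frac1{2N},\frac1{2N})$.

\medskip\noindent{\it Step 1: a linear inequality.}
Let $w=(z,v,p)$ satisfy
\begin{equation}\label{eq:feas}
0<p<1,\qquad \sum_iv_i\le R^2,\qquad z^2\le vp ,
\end{equation}
and suppose we have a random $S\in\cF$ with $\E\I_S=\rho p$. We construct a
nonzero $F\in\R^{3N}$, independent of $x$ and $T$, such that
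\begin{equation}\label{eq:key}
\gamma\|x-z\|_2^2\le C_0\|y-\Phi x\|_2^2+\langle F,w^*-w\rangle .
\end{equation}

Take $o,U,V,Z$ from Theorem \ref{thm:dec}, and let
\[
h=x-z,\qquad b=\frac zZ,\qquad \zeta=\frac{p-\I_T}{1-p},\qquad
f=bU,\qquad g=b\zeta V .
\]
Outside $T$ we have $h=-z$ and $\zeta=o$. By property 2, the vector $h+f+g$
is supported in $T\cup S_1\cup\dots\cup S_r$. Hence
\[
\alpha\|h+f+g\|_2^2\le\|\Phi(h+f+g)\|_2^2
\le C_0\|\Phi h\|_2^2+(1+\eta)\|\Phi(f+g)\|_2^2 .
\]
Expand the squares and take expectations. Property 4 and $\E g=0$ give
\begin{align}
\alpha\|h\|_2^2\le{}& C_0\|\Phi h\|_2^2-2\alpha\langle\E f,h\rangle
+2\,\E\langle Hf,g\rangle\nonumber\\
&+(\beta-\alpha)\big(\E\|f\|_2^2+\E\|g\|_2^2\big).\label{eq:exp}
\end{align}

The entries of $\zeta$ are $o$ or $-1$, so $\zeta^2=o+(o-1)\zeta$. Therefore
\[
\E\|f\|_2^2+\E\|g\|_2^2=\sum_i\frac{z_i^2}{Z_i}
+\big\langle(o-1)\,b^2\,\E V^2,\ \zeta\big\rangle .
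\]
By property 3 and (\ref{eq:feas}),
\begin{equation}\label{eq:var}
(K-1)\frac{z^2}{Z}\le\frac{z^2}{p}-z^2\le v-z^2=h^2+2zh-(x^2-v).
\end{equation}
Moreover, expanding $y-\Phi x=(y-\Phi z)-\Phi h$ shows that
\[
\|\Phi h\|_2^2\le\|y-\Phi x\|_2^2+2\langle\Phi^\top(y-\Phi z),h\rangle .
\]
Substituting these three relations in (\ref{eq:exp}) yields (\ref{eq:key})
with $F=(F_z,F_v,F_p)$, where
\begin{align*}
F_z&=2C_0\Phi^\top(y-\Phi z)+2\mu z-2\alpha\E f,\qquad\qquad F_v=-\mu,\\
F_p&=-\frac{(\beta-\alpha)(o-1)\,b^2\,\E V^2+2b\,\E(V\cdot Hf)}{1-p}.
\end{align*}
None of these involves $x$ or $T$, and $F_v\ne0$. Since $t$ is fixed, the
expectations have polynomially many terms when $S$ comes from
Lemma \ref{lem:dec}. So $F$ is computable in polynomial time from a
rational $w$.

\medskip\noindent{\it Step 2: a uniform bound on $F$.}
We have $\|z\|_2\le R$, and (\ref{eq:var}) gives
$\E\|f\|_2^2\le\sum_iz_i^2/Z_i\le R^2/(K-1)$. Put
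\[
Q=\frac{b^2\,\E V^2}{(1-p)^2}.
\]
If $p_i\le1/2$, then $\E V_i^2\le2^tp_i$ by convexity, and
$Z_i\ge(K-1)p_i$. Thus $Q_i\le2^{t+2}R^2/(K-1)^2$. If $p_i>1/2$, we use
$Z\ge o\,\E V^2$ and $Z\ge(K-1)o$ to get
\[
Q_i\le \frac{z_i^2}{(K-1)p_i^2}\le\frac{4R^2}{K-1}.
\]
As $|o-1|\le1/(1-p)$, the Cauchy--Schwarz inequality gives
\[
|F_p|\le(\beta-\alpha)Q+2\|H\|\sqrt{Q\,\E\|f\|_2^2}.
\]
Consequently $\|F\|_2\le B$ for a computable integer $B\ge1$ of polynomial
bit length that does not depend on $w$ or $S$.

\medskip\noindent{\it Step 3: the algorithm.}
We use the central-cut ellipsoid method \cite[Section 3.2]{GLS} in the
following form. Suppose each query $w_j$ is answered by a nonzero rational
vector $a_j$. Given a cube and a rational $\sigma>0$, the method ensures in
polynomial time that the part of the cube on which
$\langle a_j,w-w_j\rangle\ge0$ for all $j$ contains no ball of radius
$\sigma$.

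We take the cube $[-R^2,R^2]^{3N}\supset\cK$, whose diameter is at most
$6NR^2$, and set
\[
\tau=\frac{\gamma\varepsilon^2}{6NR^2B},\qquad\sigma=\frac{\tau}{8N}.
\]
Let $w_j=(z,v,p)$ be a query. If (\ref{eq:feas}) fails, or if
Lemma \ref{lem:dec} returns a vector $\omega$, we answer with a halfspace that
contains $\cK$. (If $p_i>0$ and $z_i^2>v_ip_i$, put $s=z_i/p_i$; the linear
form $v_i'-2sz_i'+s^2p_i'$ is nonnegative on $\cK$ and negative at $w_j$.)
Otherwise we call $j$ {\it productive}, and answer with the vector $F_j$ of
Step 1.

Let $\cK'\supset\cK$ be the part of the cube lying in all the nonproductive
halfspaces. Some query is productive, because $\cK$ contains a ball of radius
$\sigma$. We claim that
\[
\max_{w\in\cK'}\ \min_{j\ {\rm productive}}\langle F_j,w-w_j\rangle
\le\gamma\varepsilon^2 .
\]
Indeed, if $w$ violated this bound, the set $(1-\tau)w+\tau\cK$ would lie in
the cube and in all the halfspaces. But it contains a ball of radius $\sigma$.

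By linear programming we can therefore compute weights $\lambda_j\ge0$ on the
productive queries, with sum $1$, such that
\[
\sum_j\lambda_j\langle F_j,w-w_j\rangle\le\gamma\varepsilon^2
\qquad\mbox{for all }w\in\cK' .
\]
These weights are an accuracy certificate in the sense of Nemirovski, Onn and
Rothblum \cite{NOR}. We output $\hat x=\sum_j\lambda_jz^{(j)}$, where
$z^{(j)}$ is the first block of $w_j$.

If $\|x\|_2\le R$, then $w^*\in\cK'$, and averaging (\ref{eq:key}) gives
\[
\gamma\|x-\hat x\|_2^2\le C_0\|y-\Phi x\|_2^2+\gamma\varepsilon^2 .
\]
If $\|x\|_2>R$, then $\|y-\Phi x\|_2\ge\sqrt\alpha\|x\|_2/2$, while
$\|x-\hat x\|_2\le2\|x\|_2$. This proves (\ref{eq:stable}).

Finally, let $y=\Phi x$. The columns of $\Phi$ indexed by the support of $x$
are linearly independent. By Cramer's rule, the entries of $x$ are rationals
whose denominators are at most a known integer $M$ of polynomial bit length.
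Taking $\varepsilon=1/(3M^2)$ and rounding by continued fractions gives $x$.
\end{proof}

\begin{remark}
Projections can be computed in polynomial time for sparsity in any number of
levels, for rooted subtrees of bounded size \cite{CaTh}, for matchings in a
graph, and for matroids with an efficient independence test. For these models
any fixed bound $\delta_2(\cF)\le\delta<3/5$ gives polynomial-time recovery.
For unions of $k$ groups from an overlapping list, exact projection is
NP-hard. The greedy algorithm for maximum coverage is a $0.63$-oracle, so
$\delta_2(\cF)\le0.43$ is sufficient there.
\end{remark}

\section{Sharpness of the RIP Conditions}

In this section we show that $\rho\kappa_t$ cannot be increased when
$\rho t\ge2$ is an integer. The case $\ell=t$ below is that of a projection
oracle.

\begin{theorem}\label{thm:lower}
Let $2\le\ell\le t$ be integers, let $\rho=\ell/t$, and let $\delta\in(0,1)$
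satisfy $\frac{1+\delta}{1-\delta}>\rho\kappa_t$. There is $c>0$ such that for
infinitely many $N$ one can find a rational $N\times N$ matrix $\Phi$ and a
rational vector $y$, of bit length polynomial in $N$, and a finite collection
of models $\cF_A$, each with a $\rho$-oracle, such that:
\begin{enumerate}
\item for each $A$, we have $\delta_t(\cF_A)\le\delta$, and $y=\Phi x_A$ for an
$\cF_A$-sparse vector $x_A\in\{0,1\}^N$;
\item for every randomized algorithm that knows $\Phi$ and $y$ and makes at
most $N^{c\log N}$ oracle calls, there is an $A$ on which it outputs $x_A$
with probability less than $1/2$.
\end{enumerate}
\end{theorem}

Each model will consist of one hidden support and a fixed family of decoys.
The hidden support is described by quadratic forms, about which we need two
lemmas.

Let $q\ge11$ be a prime, let $\Lambda\subset\F_q$ have $L=(q-1)/2$ elements,
and put $\Omega=\Lambda\times\F_q^m$. A uniformly random symmetric
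$m\times m$ matrix over $\F_q$ annihilates a given nonzero vector with
probability $q^{-m}$. By a union bound over lines, it is singular with
probability at most $1/(q-1)$. So for at least half of the symmetric matrices
$A$, all $A+\lambda I$ with $\lambda\in\Lambda$ are invertible. Sort these
matrices by the quadratic characters of the $L$ determinants, and let $\cA$ be
a largest class. Then
\begin{equation}\label{eq:size}
|\cA|\ge2^{-L-1}q^{m(m+1)/2}.
\end{equation}
For $A\in\cA$ and $(\lambda,\xi)\in\Omega$ define
\[
\theta_A(\lambda,\xi):=\xi^\top(A+\lambda I)^{-1}\xi\in\F_q .
\]
The first lemma rests on the mutually unbiased bases formed by quadratic
phases \cite{WF}.

\begin{lemma}\label{lem:spread}
Let $E$ be the span of the functions
$(i,a)\mapsto\varphi(\theta_A(i)+a)$ on $\Omega\times\F_q$, where $A\in\cA$
and $\varphi:\F_q\to\R$. If $v\in E$ and $\Delta\subset\Omega$ has at most
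$q^{m/2}$ elements, then
\[
\|v\,\I_{\Delta\times\F_q}\|_2^2\le\frac2L\|v\|_2^2 .
\]
\end{lemma}
\begin{proof}
Let $\chi$ be a nontrivial additive character of $\F_q$. We can write
$v(i,a)=\sum_{j\in\F_q}\chi(ja)v_j(i)$, where $v_j$ is in the complex span of
the functions $\chi(j\theta_A)$. By Parseval's identity in $a$, we may treat
each $v_j$ separately. The function $v_0$ is constant, and the bound is clear
for it.

Let $j\ne0$, and define functions of $s\in\F_q^m$ by
\[
\psi_{\lambda,\xi}(s)=q^{-m/2}\chi\big(j(\lambda s^\top s-2s^\top\xi)\big),
\qquad w_A(s)=\chi(-js^\top As).
\]
For fixed $\lambda$ the $\psi_{\lambda,\xi}$ form an orthonormal basis. Two
of them with different $\lambda$ have an inner product of modulus $q^{-m/2}$.
Completing the square gives
\[
\langle w_A,\psi_{\lambda,\xi}\rangle
=\epsilon_\lambda\,\chi\big(j\theta_A(\lambda,\xi)\big),\qquad
\epsilon_\lambda=q^{-m/2}\sum_s\chi\big(-js^\top(A+\lambda I)s\big).
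\]
The normalized Gauss sum $\epsilon_\lambda$ has modulus one. It depends on $A$
only through the quadratic character of $\det(A+\lambda I)$, so it is the same
for all $A\in\cA$. Thus there is a single $w$ with
$|v_j(i)|=|\langle w,\psi_i\rangle|$ for all $i\in\Omega$, and
$\|v_j\|_2^2=L\|w\|_2^2$. The Gram matrix of $(\psi_i)_{i\in\Delta}$ has norm
at most $1+|\Delta|q^{-m/2}\le2$. Hence
$\sum_{i\in\Delta}|v_j(i)|^2\le2\|w\|_2^2$.
\end{proof}

\begin{lemma}\label{lem:rank}
Let $n\ge0$ be an integer and let $X\subset\F_q^m$ have at least $q^n$ points.
Among the linear functionals $B\mapsto\xi^\top B\xi$, $\xi\in X$, on the
symmetric matrices, at least $n(n+1)/2-m-1$ are linearly independent.
\end{lemma}
\begin{proof}
The affine functions span a space of dimension $m+1$. So it is enough to show
that the polynomials of degree at most two, restricted to $X$, span a space of
dimension at least $n(n+1)/2$. We use induction, the case $n=0$ being trivial.

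Let $n\ge1$. A random linear form takes equal values at two independent
uniform points of $X$ with probability at most $1/|X|+1/q\le1/4$. Hence some
linear form $\varphi$ has all its fibres in $X$ of size at most $|X|/2$. Its
largest fibre $X'=X\cap\{\varphi=a\}$ has at least $q^{n-1}$ points. The set
$X\setminus X'$ has more than $q^{n-1}$ points, so its affine hull has
dimension at least $n$. The products of $\varphi-a$ with affine functions
therefore span at least $n$ dimensions on $X$, and they vanish on $X'$. The
induction hypothesis for $X'$ supplies the other $n(n-1)/2$ dimensions.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We choose a small rational $\eta>0$, then a large prime $q\ge1/\eta$, and a
large integer $M$ such that $\pi M$ is an integer, where $\pi:=1/t+3\eta$.
These parameters depend only on $t,\ell,\delta$, and $m$ tends to infinity.

\medskip\noindent{\it The construction.}
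Let $G$ be the family of all subsets of $\{1,\dots,M\}$ of size $\pi M$. The
set of coordinates is
\[
\Omega\times\F_q\times\{1,\dots,\ell\}\times G ,
\]
so $N$ is a constant multiple of $q^m$. Fix a surjection
$\varphi:\F_q\to\{1,\dots,\ell\}$ whose fibres have size at most $q/\ell+1$.
Put $s=\lfloor q^{m/2}/t\rfloor$. The hidden supports and the decoys are
\begin{align*}
T_A&=\{(i,a,b,g):\ b=\varphi(\theta_A(i)+a)\},&&A\in\cA,\\
S(k,\Delta)&=\{(i,a,b,g):\ k\in g\ \mbox{ or }\ i\in\Delta\},
&&1\le k\le M,\ \Delta\subset\Omega,\ |\Delta|\le s .
\end{align*}
The model $\cF_A$ consists of the subsets of $T_A$ and the subsets of the
decoys. Let $x_A=\I_{T_A}$. These vectors are distinct: as $q$ is prime,
$\varphi$ has no nonzero period, so $x_A$ determines $\theta_A$ and hence $A$.

Let $W$ be the span of the vectors $x_A-1/\ell$, and let $\Phi_0$ be the
orthogonal projection onto $W^\perp$. Then $\Phi_0x_A$ does not depend on $A$.
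The space $W$ has a basis of integer vectors with entries bounded by $\ell$,
so $\Phi_0$ is rational and has polynomial bit length.

\medskip\noindent{\it The RIP.}
Let $v\in W$. It is independent of $g$, its sum over $b$ vanishes, and for
fixed $b$ it lies in the space $E$ of Lemma \ref{lem:spread}. A union $\Gamma$
of $t$ members of $\cF_A$ is covered either by $t$ decoys, or by $T_A$ and
$t-1$ decoys. We bound the part of $\|v\|_2^2$ that lies outside $\Gamma$ by
three observations.
\begin{enumerate}
\item By Lemma \ref{lem:spread}, the indices $i$ outside all the sets $\Delta$
involved carry at least a fraction $1-2/L$ of $\|v\|_2^2$.
\item A vector in $\R^\ell$ with sum zero keeps at least a fraction $1/\ell$
of its squared norm when one entry is deleted. For each $(i,a)$, the set $T_A$
deletes one value of $b$.
\item The proportion of $g\in G$ that avoid $j$ given indices tends to
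$(1-\pi)^j$ as $M\to\infty$.
\end{enumerate}
Hence $\|v\I_\Gamma\|_2^2\le(1-\alpha)\|v\|_2^2$, where $\alpha$ is independent
of $m$ and, by the choice of $\eta,q,M$, is as close as we wish to
\[
\min\Big\{\Big(1-\frac1t\Big)^t,\ \frac1\ell\Big(1-\frac1t\Big)^{t-1}\Big\}
=\frac1\ell\Big(1-\frac1t\Big)^{t-1}=\frac1{\rho\kappa_t}.
\]
By duality, $\alpha\|z\|_2^2\le\|\Phi_0z\|_2^2\le\|z\|_2^2$ for all $z$
supported in $\Gamma$. We arrange that $\alpha>(1-\delta)/(1+\delta)$. A
suitable rational multiple $\Phi$ of $\Phi_0$, with $y=\Phi x_A$, then
satisfies assertion 1.

\medskip\noindent{\it One oracle call.}
For weights $\omega$, let $S_\omega$ be a heaviest decoy, selected by a rule
independent of $A$. The oracle for $\cF_A$ returns $S_\omega$ if
$\omega(S_\omega)\ge\rho\,\omega(T_A)$, and $T_A$ otherwise. This is a
$\rho$-oracle. Fix $\omega$, and let $\cB$ be the set of $A\in\cA$ for which
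$T_A$ is returned. We claim that, for all large $m$, uniformly in $\omega$,
\begin{equation}\label{eq:rare}
|\cB|\le2^{L+1}\exp(-\eta^2m^2/5)\,|\cA| .
\end{equation}

Group the coordinates into blocks according to $i\in\Omega$. Let $\Delta$
index the $s$ heaviest blocks, and let $\vartheta$ be the weight of the
lightest of them. If $\vartheta=0$, a decoy contains all the weight and $\cB$
is empty. So assume $\vartheta>0$ and $\cB\ne\emptyset$. Scale each block in
$\Delta$ down to weight $\vartheta$, and call the new weights $\tilde\omega$.
After multiplying $\omega$ by a constant, we may assume that $\tilde\omega$
has total weight $1$. Each block then has weight $\tilde\omega_i\le1/s$.

Averaging over $k$, we find a decoy $S=S(k,\Delta)$ with
$\tilde\omega(S)\ge\pi$. The difference $\omega-\tilde\omega$ is nonnegative
and supported in $S$. So for $A\in\cB$,
\[
0>\omega(S)-\rho\,\omega(T_A)\ge\pi-\rho\,\tilde\omega(T_A),
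\]
which gives $\tilde\omega(T_A)>1/\ell+3\eta$.

We can write $\tilde\omega(T_A)=\sum_i\tilde\omega_if_i(\theta_A(i))$, where
each $f_i:\F_q\to[0,1]$ has average at most $1/\ell+1/q\le1/\ell+\eta$. Let
$A$ be uniform in $\cB$, and call $i$ {\it biased} if
$\E f_i(\theta_A(i))\ge1/\ell+2\eta$. The biased blocks have total weight at
least $\eta$. So there are at least $\eta s$ of them, and at least $\eta s/L$
have the same first component $\lambda$. We apply Lemma \ref{lem:rank} with
$n=m/2-O(1)$. It yields $D\ge m^2/10$ biased points
$(\lambda,\xi_1),\dots,(\lambda,\xi_D)$ whose functionals are linearly
independent.

We finish as in the entropic proof of Chang's inequality \cite{IMR}. The
matrix $B=(A+\lambda I)^{-1}$ has entropy $\log|\cB|$. The law of each
$\xi_j^\top B\xi_j$ is at total variation distance at least $\eta$ from the
uniform law. By Pinsker's inequality its entropy is at most
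$\log q-2\eta^2$. Extend the $D$ functionals to a basis. Subadditivity of
entropy gives
\[
\log|\cB|\le\frac{m(m+1)}2\log q-2\eta^2D .
\]
Together with (\ref{eq:size}), this proves (\ref{eq:rare}).

\medskip\noindent{\it Many oracle calls.}
Consider a deterministic algorithm that makes at most $Q$ calls, and run it
with every query $\omega$ answered by $S_\omega$. Its queries and its output
do not depend on $A$. The run with the oracle for $\cF_A$ is the same unless
$A$ belongs to the set $\cB$ of one of these queries. For $A$ uniform in
$\cA$, the probability of success is therefore at most
\[
2^{L+1}Q\exp(-\eta^2m^2/5)+\frac1{|\cA|}.
\]
By averaging, the same bound holds for randomized algorithms. Since $\log N$
is of order $m$, the bound is less than $1/2$ when $Q\le N^{c\log N}$, $c$ is
small and $m$ is large. This proves assertion 2.
\end{proof}

Lastly, we explain why Theorem \ref{thm:main} is not stated for the
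minimization of some analogue of the $\ell_1$ norm. For sparsity in levels,
the constants of \cite{BH,TG} deteriorate as the number of levels grows, and
Bastounis and Hansen \cite{BH} showed that this cannot be avoided for the
$\ell_1$ norm. The case $k=1$ of the decomposition in \cite{XX} shows that no
convex regularizer avoids it.

\begin{proposition}\label{prop:convex}
Let $n,t\ge2$ and $\epsilon=\sqrt{2nt}/(n-1)$. Let $\cF$ be the model of
$n\times n$ arrays with at most one nonzero entry in each row. For every
convex $f:\R^{n\times n}\to\R$ there are a linear map $\Phi$ with
$\delta_t(\cF)\le2\epsilon+\epsilon^2$ and an $\cF$-sparse $x$ that is not the
unique minimizer of $f$ on $\{z:\Phi z=\Phi x\}$.
\end{proposition}
\begin{proof}
Let $\bar f$ be the average of $f$ over all signed permutations within the
rows. For $a\in\R^n$, let $x(a)$ have first column $a$ and zeros elsewhere,
and put $F(a)=\bar f(x(a))$. Every row is a convex combination of $1$-sparse
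vectors with the same $\ell_1$ norm. Hence $\bar f(z)\le F(a)$ whenever the
rows of $z$ have $\ell_1$ norms $a_1,\dots,a_n$.

The function $F$ is convex and even in each variable, so it is nondecreasing
on the positive orthant. We claim that there are $a>0$, an index $j$ and
$0<\tau\le\min_ia_i$ with
\[
F\big(a-\tau+\tau(n-1)\I_{\{j\}}\big)\le F(a).
\]
Take a point $a>0$ at which $F$ is differentiable. If $\nabla F(a)\ne0$, let
$j$ index its smallest entry; the derivative in $\tau$ at $0$ is then
negative. If $\nabla F(a)=0$, then $F$ is constant on the box $[0,a]$, and we
replace $a$ by $a/2$.

Let $u$ be the indicator of the last $n-1$ entries of row $j$, and put
$h=u-x(1)$. The claim gives $\bar f(x(a)+\tau h)\le\bar f(x(a))$. So one of the
signed permutations $P$ satisfies $f(Px(a)+\tau Ph)\le f(Px(a))$. The map
\[
\Phi_0c=c-\frac{\langle u,c\rangle}{n-1}\,h
\]
annihilates $h$. If $c$ has at most $t$ nonzero entries in each row, then
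$|\langle u,c\rangle|\le\sqrt t\|c\|_2$. Since $\|h\|_2^2\le2n$, it follows
that $\|\Phi_0c-c\|_2\le\epsilon\|c\|_2$. We take $\Phi=\Phi_0P^{-1}$ and
$x=Px(a)$.
\end{proof}

\begin{remark}
We have not settled the case of equality in (\ref{eq:cond}), or the threshold
for the values of $\rho$ not covered by Theorem \ref{thm:lower}. We also do
not know whether the number of oracle calls needed above the threshold is
exponential in a power of $N$.
\end{remark}

\end{document}
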